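\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{im}

\title{The Gram Matrix of Multidimensional Item Response Models and a Short Proof of the Rank Formula for the Fisher Information Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multidimensional two-parameter logistic model generally has a degenerate Fisher information matrix. Suzuki split its kernel into a rotational part, a part caused by unused abilities, and a residual part, and computed the dimension of the residual part from the item parameters. We give a shorter proof of both results under the same hypotheses. One integration by parts shows that the derivative of the response distribution factors through the derivative of the Gram matrix of the loadings, and one block matrix displays the kernel and image of the latter. The kernel yields the decomposition, and the image yields the dimension formula. We also recover Suzuki's evaluation for loadings with disjoint column supports by counting parameters and comparing signs. Only calculus and linear algebra are used.
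\end{abstract}

\section{Introduction}

In item response theory (IRT), the answers that a person gives to a test are modeled through unobserved abilities. The multidimensional two-parameter logistic (2PL) model \citep{Reckase2009} has $M$ items and a standard normal ability vector $\theta\in\R^i$. Given $\theta$, the answers $X_1,\ldots,X_M\in\{-1,1\}$ are independent, with
\[
P(X_\ell=1\mid\theta)=\sigma(a_\ell^\top\theta-b_\ell),\qquad \sigma(t)=\frac1{1+e^{-t}}.
\]
The parameters are the loading matrix $A$, with rows $a_\ell^\top$, and the difficulty vector $b$. Inference about them rests on the distribution of the answers after $\theta$ has been averaged out \citep{BockAitkin1981}.

Some changes of $(A,b)$ have no first-order effect on this distribution. They form the kernel of the Fisher information matrix $I_*$ at the true value $(A_*,b_*)$. With $j=\rank A_*$ and $A_*$ rotated to the form $[B,0]$, \citet[Theorems 1 and 2]{Suzuki2026a} proved that
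\begin{gather*}
\ker I_*=\mathcal R_{i,j}\oplus\mathcal N_{i,j}\oplus\mathcal E_{i,j},\\
\rank I_*=Mj+M-\frac{j(j-1)}2-\kappa_*,\qquad
\kappa_*:=\dim\mathcal E_{i,j}=M-\rank L_j(B,b_*).
\end{gather*}
The first summand comes from rotations, the second comes from unused abilities, and the third is the residual. The matrix $L_j(B,b_*)$ is explicit and has $M$ columns. The purpose of this paper is to derive all of these statements from a single linear map, the derivative of $(A,b)\mapsto(AA^\top,b)$.

\subsection{Previous Research on the Kernel and the Gram Matrix}

\citet{ChenMoustakiZhang2020} showed that the information matrix is not invertible when a two-factor 2PL model is fitted to a one-factor distribution. The complete description above is due to \citet{Suzuki2026a}. In a companion paper, \citet{Suzuki2026b} proves the decomposition by the same route and uses it to bound the learning coefficient. We know of no other proof.

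Our tools are standard. The derivatives of a Gaussian expectation with respect to its covariance and mean are given by the formulas of \citet{Price1958} and \citet{Bonnet1964}. The derivative of $B\mapsto BB^\top$, together with its kernel and the orthogonal complement of that kernel, is familiar from the geometry of positive semidefinite matrices of fixed rank \citep{MassartAbsil2020}. We prove the few facts that we need.

\subsection{Contributions}

The theorems are Suzuki's, and our contribution lies in their proofs.

First, we obtain the decomposition and the formula for $\kappa_*$ from the same two short lemmas. The argument covers all $1\le j\le i\le M$, all $B$ of rank $j$, and all $b_*$. The three subspaces and the matrix $L_j$ are exactly those of \citet{Suzuki2026a}.

Second, suppose that each item loads on at most one ability. Then $\kappa_*$ is the number of abilities measured by one or two items \citep[Corollary 1]{Suzuki2026a}. This statement has the longest proof in that paper. We prove it without evaluating any entry of $L_j$.

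Section 2 fixes the notation and compares the two proofs. The decomposition is proved in Section 3, and $\kappa_*$ is computed in Section 4. Section 5 contains closing remarks.

\section{Preliminaries}

We first express the kernel through derivatives of the response probabilities. We then indicate which parts of the earlier proof are removed and which are kept.

\subsection{The Marginal Model and the Fisher Information Matrix}

Let $\Theta$ be standard normal in $\R^i$, and regard $w=(A,b)\in\R^{M\times i}\times\R^M$ as a vector in Euclidean space $\R^{Mi+M}$. For $x\in\{-1,1\}^M$ and a true value $w_*=(A_*,b_*)$, put
\[
p_i(x\mid w):=\E\prod_{\ell=1}^M\sigma\{x_\ell(a_\ell^\top\Theta-b_\ell)\},\qquad
I_*:=\sum_x\frac{\nabla p_i(x\mid w_*)\nabla p_i(x\mid w_*)^\top}{p_i(x\mid w_*)}.
\]
Replacing $A$ by $AQ$ with $Q$ orthogonal does not change $p_i$, so we take
\[
A_*=[B,0],\qquad B\in\R^{M\times j},\qquad \rank B=j,\qquad 1\le j\le i\le M.
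\]
We write $J_*$ for the matrix $I_*$ in the case $i=j$, with the same $B$ and $b_*$.

A direction in parameter space is written $v=[D,C,c]$. Here $D\in\R^{M\times j}$ moves $B$, the block $C\in\R^{M\times(i-j)}$ moves the zero columns, and $c\in\R^M$ moves $b_*$. Blocks of size zero are omitted throughout, as are conditions on them. Let $\dot p_x(v)$ be the derivative of $p_i(x\mid w_*+tv)$ at $t=0$. The matrix $I_*$ is positive semidefinite and $v^\top I_*v=\sum_x\dot p_x(v)^2/p_i(x\mid w_*)$, so
\begin{equation}\label{eq:kernel}
v\in\ker I_*\quad\Longleftrightarrow\quad \dot p_x(v)=0\ \text{ for all }x.
\end{equation}

Finally, for $z\in\R^M$ and bounded continuous $f:\R^M\to\R$, set
\[
F_x(z):=\prod_{\ell=1}^M\sigma\{x_\ell(z_\ell-b_{\ell*})\},\qquad
\partial_\ell:=\frac{\partial}{\partial z_\ell},\qquad
\av f:=\E f(A_*\Theta).
\]
The average $\av f$ involves only the first $j$ coordinates of $\Theta$ and is therefore the same for every $i$.

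\subsection{The Proof of Suzuki and the Steps That Can Be Removed}

Our argument shortens that of \citet{Suzuki2026a} in three places.

First, Suzuki finds the kernel directions one cause at a time. He proves a block form for $I_*$, differentiates along curves of orthogonal matrices, and uses a sign symmetry of the unused columns. We need none of these steps, because all the directions in question fix $AA^\top$ to first order.

Second, his formula for $\kappa_*$ is proved by a separate argument. Three families of probabilities are differentiated and integrated by parts, the equation $DB^\top+BD^\top=H$ is solved with projections, and a map is shown in turn to be well defined, onto, and one-to-one. Here the two lemmas behind the decomposition already supply an isomorphism. What remains is to apply one differential operator to two functions.

Third, for disjoint supports he rewrites one group of the equations $L_ju=0$, proves the converse implication entry by entry, and verifies that the other $2^M$ equations follow. We bound $\kappa_*$ from both sides, which makes the converse and the verification unnecessary.

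Several ingredients come from his paper. For $i=j$, the identity behind our Lemma~\ref{lem:gauss} occurs in the proof of his Proposition 1. The facts collected in our Lemma~\ref{lem:gram} appear, with other proofs, in his Section 3 and Lemma 3. The use of one-item and two-item margins is also his, as is the monotonicity step in Corollary~\ref{cor:disjoint}, which is a form of Chebyshev's association inequality. No result of his paper is assumed below.

\section{Orthogonal decomposition of the kernel through the Gram matrix}

The derivative of $(A,b)\mapsto(AA^\top,b)$ at $w_*$ is the linear map
\[
\Psi[D,C,c]:=(DB^\top+BD^\top,\ c).
\]
Its values are pairs $(H,c)$, where $H$ always denotes a symmetric $M\times M$ matrix. To each such pair we attach the operator
\[
\G_{H,c}:=\frac12\sum_{\ell,m}H_{\ell m}\partial_\ell\partial_m-\sum_\ell c_\ell\partial_\ell .
\]

\begin{lemma}\label{lem:gauss}
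Let $\Psi v=(H,c)$. Then $v\in\ker I_*$ if and only if $\av{\G_{H,c}F_x}=0$ for all $x$.
\end{lemma}

\begin{proof}
Write $v=[D,C,c]$ and $\Delta=[D,C]$, so that
$p_i(x\mid w_*+tv)=\E F_x(A_*\Theta+t(\Delta\Theta-c))$.
The first and second derivatives of $F_x$ are bounded. We may therefore differentiate under the expectation and integrate by parts in the form $\E[\Theta_kg(\Theta)]=\E[(\partial g/\partial\theta_k)(\Theta)]$. This gives
\begin{align*}
\dot p_x(v)
&=\sum_{\ell,k}\Delta_{\ell k}\,\E[\Theta_k\,(\partial_\ell F_x)(A_*\Theta)]-\sum_\ell c_\ell\av{\partial_\ell F_x}\\
&=\sum_{\ell,m}(\Delta A_*^\top)_{\ell m}\av{\partial_\ell\partial_mF_x}-\sum_\ell c_\ell\av{\partial_\ell F_x}.
\end{align*}
Since $\partial_\ell\partial_m=\partial_m\partial_\ell$, we can replace $\Delta A_*^\top=DB^\top$ by its symmetric part $H/2$. Hence $\dot p_x(v)=\av{\G_{H,c}F_x}$, and \eqref{eq:kernel} applies.
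\end{proof}

The three subspaces in the decomposition are
\begin{align*}
\mathcal R_{i,j}&:=\{[B\Omega,BT,0]:\Omega=-\Omega^\top\in\R^{j\times j},\ T\in\R^{j\times(i-j)}\},\\
\mathcal N_{i,j}&:=\{[0,C,0]:B^\top C=0\},\\
\mathcal E_{i,j}&:=\{[D,0,c]:[D,c]\in\ker J_*,\ B^\top D=D^\top B\}.
\end{align*}
Let the columns of $N\in\R^{M\times(M-j)}$ be a basis of $\ker B^\top$. Then $P:=[B,N]$ is invertible, so there are unique matrices $U,V,T,W$ with
\[
D=BU+NV,\qquad C=BT+NW.
\]
In these coordinates,
\begin{equation}\label{eq:block}
DB^\top+BD^\top=P\begin{bmatrix}U+U^\top&V^\top\\V&0\end{bmatrix}P^\top .
\end{equation}

\begin{lemma}\label{lem:gram}
With $\oplus$ denoting an orthogonal direct sum,
\begin{enumerate}
\item[(a)] $\ker\Psi=\mathcal R_{i,j}\oplus\mathcal N_{i,j}$;
\item[(b)] $(\ker\Psi)^\perp=\{[D,0,c]:B^\top D=D^\top B\}$;
\item[(c)] $\im\Psi=\{(H,c):N^\top HN=0\}$.
\end{enumerate}
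\end{lemma}

\begin{proof}
(a) By \eqref{eq:block}, $\Psi v=0$ means that $c=0$, $V=0$, and $U$ is skew-symmetric, while $T$ and $W$ are free. The pairs $(U,T)$ give $\mathcal R_{i,j}$, and the matrices $W$ give $\mathcal N_{i,j}$. These spaces are orthogonal because $B^\top N=0$.

(b) The middle block of an element of $\ker\Psi$ is arbitrary. Thus $[D,C,c]\perp\ker\Psi$ exactly when $C=0$ and $\operatorname{tr}(\Omega^\top B^\top D)=0$ for all skew-symmetric $\Omega$. The last condition says that $B^\top D$ is symmetric.

(c) Write $H=P\tilde HP^\top$ with $\tilde H$ symmetric. By \eqref{eq:block}, $(H,c)\in\im\Psi$ exactly when the lower right block $\tilde H_{22}$ vanishes. Now $N^\top HN=(N^\top N)\tilde H_{22}(N^\top N)$, and $N^\top N$ is invertible.
\end{proof}

The first main result follows at once.

\begin{theorem}[Decomposition of the kernel]\label{thm:decomposition}
For $1\le j\le i\le M$,
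\begin{gather*}
\ker I_*=\mathcal R_{i,j}\oplus\mathcal N_{i,j}\oplus\mathcal E_{i,j},\\
\dim\mathcal R_{i,j}=\frac{j(j-1)}2+j(i-j),\qquad \dim\mathcal N_{i,j}=(M-j)(i-j).
\end{gather*}
The number $\kappa_*:=\dim\mathcal E_{i,j}$ is independent of $i$, and
\begin{equation}\label{eq:rank}
\rank I_*=\rank J_*=Mj+M-\frac{j(j-1)}2-\kappa_*.
\end{equation}
\end{theorem}

\begin{proof}
The criterion in Lemma~\ref{lem:gauss} does not involve $i$, so $[D,c]\in\ker J_*$ if and only if $[D,0,c]\in\ker I_*$. By Lemma~\ref{lem:gram}(b), therefore, $\mathcal E_{i,j}=\ker I_*\cap(\ker\Psi)^\perp$. Lemma~\ref{lem:gauss} also shows that $\ker\Psi\subseteq\ker I_*$. Hence
\begin{equation}\label{eq:split}
\ker I_*=\ker\Psi\oplus\mathcal E_{i,j},
\end{equation}
and Lemma~\ref{lem:gram}(a) gives the decomposition. The two dimensions are the numbers of free entries of $(U,T)$, with $U$ skew-symmetric, and of $W$. The conditions defining $\mathcal E_{i,j}$ do not involve $i$. Subtracting the three dimensions from $Mi+M$ gives \eqref{eq:rank} for every $i$, including $i=j$.
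\end{proof}

Lemma~\ref{lem:gauss} is also valid for $j=0$, where $H=0$. Summing its equations over the patterns with $x_\ell=1$ gives $c_\ell\,\sigma'(-b_{\ell*})=0$. The kernel is then $\{c=0\}$, and $\rank I_*=M$.

\section{Determination of $\kappa_*$}

By \eqref{eq:split}, $\Psi$ maps $\mathcal E_{i,j}$ isomorphically onto $\mathcal K:=\Psi(\ker I_*)$. Lemmas~\ref{lem:gauss} and \ref{lem:gram}(c) describe this space as
\begin{equation}\label{eq:K}
\mathcal K=\{(H,c):N^\top HN=0,\ \ \av{\G_{H,c}F_x}=0\text{ for all }x\}.
\end{equation}
The formula for $\kappa_*$ amounts to the fact that an element of $\mathcal K$ is determined by the diagonal of $H$. Below, $\sigma_\ell,\sigma_\ell',\sigma_\ell''$ denote the functions of $z$ obtained by evaluating $\sigma,\sigma',\sigma''$ at $z_\ell-b_{\ell*}$.

\begin{example}[A single item]
If $M=j=1$, then $H$ is a number $u$ and $N$ is absent. The conditions in \eqref{eq:K} reduce to $\frac12u\av{\sigma_1''}=c\av{\sigma_1'}$. Each change $u$ of the variance is offset by exactly one change $c$ of the difficulty, so $\kappa_*=1$.
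\end{example}

We recall the definition of Suzuki's matrix. For $\ell\ne m$, let
\[
\eta_\ell:=\frac{\av{\sigma_\ell''}}{2\av{\sigma_\ell'}},\qquad
\rho_{\ell m}:=-\frac{\av{(\frac12\sigma_\ell''-\eta_\ell\sigma_\ell')\,\sigma_m}}{\av{\sigma_\ell'\sigma_m'}}.
\]
The denominators are positive because $\sigma'>0$. For $u\in\R^M$ and $x\in\{-1,1\}^M$, let
\begin{gather*}
c_\ell(u):=\eta_\ell u_\ell,\qquad H_{\ell\ell}(u):=u_\ell,\qquad
H_{\ell m}(u):=\rho_{\ell m}u_\ell+\rho_{m\ell}u_m,\\
h_{x,\ell}:=\frac12\av{\partial_\ell^2F_x}-\eta_\ell\av{\partial_\ell F_x}
+\sum_{m\ne\ell}\rho_{\ell m}\av{\partial_\ell\partial_mF_x}.
\end{gather*}
Then $L_j=L_j(B,b_*)$ is the coefficient matrix of the following linear system in $u$, where the matrix equation contributes its upper triangular entries:
\[
N^\top H(u)N=0,\qquad \sum_\ell h_{x,\ell}u_\ell=0\quad(x\in\{-1,1\}^M).
\]
The number $h_{x,\ell}$ is the coefficient of $u_\ell$ in $\av{\G_{H(u),c(u)}F_x}$. Comparison with \eqref{eq:K} thus gives
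\begin{equation}\label{eq:L}
L_ju=0\quad\Longleftrightarrow\quad (H(u),c(u))\in\mathcal K.
\end{equation}

\begin{theorem}[Dimension of the residual space]\label{thm:kappa}
Let $1\le j\le i\le M$, let $B\in\R^{M\times j}$ have rank $j$, and let $b_*\in\R^M$. Sending $[D,0,c]$ to the diagonal of $DB^\top+BD^\top$ defines an isomorphism from $\mathcal E_{i,j}$ onto $\ker L_j$. Hence
\[
\boxed{\kappa_*=M-\rank L_j(B,b_*)},\qquad
\rank J_*=Mj-\frac{j(j-1)}2+\rank L_j(B,b_*).
\]
In particular, $\ker J_*=\mathcal R_{j,j}$ exactly when $\rank L_j=M$. The space $\ker L_j$ is the same for every choice of $N$.
\end{theorem}

\begin{proof}
Take $(H,c)\in\mathcal K$, let $u$ be the diagonal of $H$, and write $\G=\G_{H,c}$. The function $\sigma_\ell$ is the sum of the $F_x$ with $x_\ell=1$. For $\ell\ne m$, the product $\sigma_\ell\sigma_m$ is the sum of the $F_x$ with $x_\ell=x_m=1$. Therefore $\av{\G\sigma_\ell}=\av{\G(\sigma_\ell\sigma_m)}=0$.

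Since $\G\sigma_\ell=\frac12u_\ell\sigma_\ell''-c_\ell\sigma_\ell'$, the first equation says that $c_\ell=\eta_\ell u_\ell$. Thus $\G\sigma_\ell=u_\ell(\frac12\sigma_\ell''-\eta_\ell\sigma_\ell')$, and the product rule turns the second equation into
\[
0=\av{H_{\ell m}\sigma_\ell'\sigma_m'+\sigma_m\G\sigma_\ell+\sigma_\ell\G\sigma_m}
=\av{\sigma_\ell'\sigma_m'}\,(H_{\ell m}-\rho_{\ell m}u_\ell-\rho_{m\ell}u_m).
\]
So $(H,c)=(H(u),c(u))$. By \eqref{eq:L}, taking the diagonal and $u\mapsto(H(u),c(u))$ are mutually inverse linear maps between $\mathcal K$ and $\ker L_j$. Composing with the isomorphism $\Psi:\mathcal E_{i,j}\to\mathcal K$ proves the first assertion. Neither $\mathcal E_{i,j}$ nor the composite map involves $N$, and the other assertions follow from Theorem~\ref{thm:decomposition}.
\end{proof}

\begin{corollary}[At most one ability per item]\label{cor:disjoint}
Let $\rank B=j$, and suppose that the sets $S_k:=\{\ell:B_{\ell k}\ne0\}$, $k=1,\ldots,j$, are pairwise disjoint. Let $q$ be the number of these sets that have one or two elements. Then, for every $b_*$,
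\[
\boxed{\kappa_*=q},\qquad \rank L_j=M-q.
\]
\end{corollary}

\begin{proof}
We may take $i=j$. No $S_k$ is empty, since $\rank B=j$. By Theorem~\ref{thm:kappa}, it is enough to show that $\kappa_*=q$.

We first show that $\kappa_*\ge q$. Suppose that $n:=|S_k|\le2$, and vary only the $2n$ parameters $B_{\ell k},b_\ell$ with $\ell\in S_k$. The items in $S_k$ depend on $\Theta_k$ alone, and no other item depends on $\Theta_k$. The response distribution is therefore the product of the distribution of these $n$ answers and a fixed factor. The former is determined by $2^n-1=2n-1$ probabilities, so its Jacobian has a nonzero null vector. By \eqref{eq:kernel}, extending this vector by zeros gives $[D,c]\in\ker J_*$. As $D$ vanishes outside $S_k\times\{k\}$, the matrix $B^\top D$ is diagonal, and so $[D,c]\in\mathcal E_{j,j}$. The $q$ vectors obtained in this way have disjoint supports and are linearly independent.

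We now show that $\kappa_*\le q$. Take $[D,c]\in\mathcal E_{j,j}$, and let $u$ be the diagonal of $DB^\top+BD^\top$. Then $u_\ell=2B_{\ell k}D_{\ell k}$ for $\ell\in S_k$, and $u_\ell=0$ if $\ell$ lies in no $S_k$. With $\sgn0=0$, we claim that
\begin{equation}\label{eq:sign}
\sgn u_\ell=-\sgn u_m\qquad\text{for distinct }\ell,m\in S_k.
\end{equation}
Put $Y=\Theta_k$ and, for $\ell\in S_k$,
\[
s_\ell(y):=\sigma(B_{\ell k}y-b_{\ell*}),\qquad
f_\ell(y):=(D_{\ell k}y-c_\ell)\,\sigma'(B_{\ell k}y-b_{\ell*}).
\]
By \eqref{eq:kernel}, the probabilities of $\{X_\ell=1\}$ and $\{X_\ell=X_m=1\}$ have derivative zero along $[D,c]$. The other coordinates of $\Theta$ enter these derivatives linearly, have mean zero, and are independent of $Y$. Hence
\[
\E f_\ell(Y)=0,\qquad \E[f_\ell(Y)s_m(Y)]+\E[f_m(Y)s_\ell(Y)]=0.
\]
If $D_{\ell k}=0$, the first equation forces $c_\ell=0$, so $f_\ell=0$. Otherwise, with $y_0=c_\ell/D_{\ell k}$, it gives
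\[
\E[f_\ell(Y)s_m(Y)]
=\E\bigl[D_{\ell k}(Y-y_0)\{s_m(Y)-s_m(y_0)\}\,\sigma'(B_{\ell k}Y-b_{\ell*})\bigr].
\]
Since $\sigma'>0$, this integrand has the sign of $D_{\ell k}B_{mk}$ whenever $Y\ne y_0$. In both cases, $\E[f_\ell(Y)s_m(Y)]$ has the sign of $B_{\ell k}B_{mk}u_\ell$. The same holds with $\ell$ and $m$ exchanged, and the second equation yields \eqref{eq:sign}.

Three numbers can have pairwise opposite signs only if all three are zero. Thus $u$ vanishes on each $S_k$ with $|S_k|\ge3$. Choose one item from each of the other $q$ sets. If $u$ vanishes at the chosen items, then $u=0$ by \eqref{eq:sign}, and $[D,c]=0$ by Theorem~\ref{thm:kappa}. These $q$ coordinates of $u$ therefore embed $\mathcal E_{j,j}$ linearly in $\R^q$.
\end{proof}

\begin{example}[Groups of one, two, and three items]
Let $M=7$ and $j=3$, with $S_1=\{1\}$, $S_2=\{2,3\}$, $S_3=\{4,5,6\}$, and a zero seventh row. Whatever the nonzero loadings and the difficulties are, $\kappa_*=2$ and $\rank L_3=5$. By \eqref{eq:rank}, $\rank I_*=23$ for $3\le i\le7$.
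\end{example}

\section{Conclusions and Future Work}

We have reproved Suzuki's two theorems through the derivative $\Psi$ of $(A,b)\mapsto(AA^\top,b)$. The whole argument is summarized by
\[
\ker\Psi=\mathcal R_{i,j}\oplus\mathcal N_{i,j}\subseteq\ker I_*,\qquad
\mathcal E_{i,j}\cong\ker I_*/\ker\Psi\cong\ker L_j .
\]
Rotations and unused abilities are the directions that the Gram matrix does not detect to first order. The residual space records the changes of the Gram matrix and the difficulties that the binary answers do not detect.

The proofs use only that $\sigma$ takes values in $(0,1)$, satisfies $\sigma(t)+\sigma(-t)=1$ and $\sigma'>0$, and has bounded continuous first and second derivatives. They therefore apply unchanged to the probit link.

Our analysis is of first order. As \citet{Suzuki2026a} points out, likelihood ratio statistics and learning coefficients also depend on higher-order terms along the kernel. The Gram matrix may be useful for that problem too, since the path $[B,tC]$ has Gram matrix exactly $BB^\top+t^2CC^\top$.

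\end{document}
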